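# On the mean number of limit cycles of any length in weakly and nearly symmetric Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit cycles of a recurrent network are the temporal patterns that it can store. We study the mean number $n_L$ of cycles of length $L$ for $N$ binary neurons with parallel update and Gaussian couplings of symmetry $\eta\in(0,1)$. Hwang et al. evaluated a saddle point formula for its growth rate when $L\le3$, and conjectured that $L=2$ dominates.

We prove that, for $\eta$ below a positive constant independent of $L$, every fixed $L\ge3$ satisfies $n_L=n_2e^{-\Theta(\sqrt N)}$ if $L$ is even and $n_L=n_1e^{-\Theta(\sqrt N)}$ if $L$ is odd. The lower bounds hold for all $\eta\in(0,1)$. For $\eta$ close to 1, all cycles of length at least three together contain on average $n_2e^{-\Theta(\sqrt N)}$ states. Thus 2-cycles dominate near both ends of the range, but the growth rate does not decay with $L$ as predicted. The predicted rates describe cycles whose states are macroscopically distinct up to sign. For these we prove, for every fixed $L$, the conjectured Catalan formula for the leading order as $\eta\to0$. Dominance at intermediate $\eta$ remains open.

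## 1. Introduction

A recurrent network can act as a memory because its dynamics sends many initial states to few attractors [1, 2]. Fixed points represent static memories and limit cycles represent sequences. It is natural to ask how many cycles of each length a network has, and how the answer depends on the reciprocity of its synapses.

We consider neurons $\sigma_i=\pm1$, $i=1,\dots,N$, evolving by
$$\sigma_i(t+1)=\operatorname{sgn}\sum_jJ_{ij}\sigma_j(t).\tag{1}$$
Here $J_{ii}=0$, and the pairs $(J_{ij},J_{ji})$, $i<j$, are independent centred Gaussian vectors with variances $1/N$ and covariance $\eta/N$. We write $n_L$ for the mean number of cycles of exact length $L$. Its exponential growth rate is called the complexity.

At $\eta=1$ only lengths one and two occur [3]. The complexity of fixed points was found there by Tanaka and Edwards [4] and made rigorous in [5]; see also [6]. For $\eta>0$ it is
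$$\Sigma_1(\eta)=\max_a\Big[\log2\Phi(a)-\frac{a^2}{2\eta}\Big]=\frac\eta\pi+O(\eta^2),\tag{2}$$
where $\Phi$ is the standard normal distribution function, and the complexity of 2-cycles is $2\Sigma_1$ [7]. Schreckenberg [8] computed the mean number of cycles of each length at $\eta=0$. Bastolla and Parisi [9, 10] described, by heuristic arguments and simulations, a transition from 2-cycles to exponentially long attractors as $\eta$ decreases.

The closest work is that of Hwang, Folli, Lanza, Parisi, Ruocco and Zamponi [11]. Building on [12], they proposed $n_L\sim(A_L/L)e^{N\Sigma_L}$, with $\Sigma_L$ given by a saddle point over three matrices. They solved this problem for $L\le3$ and expanded it to fourth order in $\eta$. They then conjectured that $\Sigma_2$ is the largest complexity, and extrapolated a formula by which $\Sigma_L$ decays exponentially in $L$ at small $\eta$. A later paper treats diluted networks [13]. We know of no rigorous determination of the complexity for any $L\ge3$ and $0<\eta<1$.

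In this paper we determine the complexity of every length on an interval $0<\eta\le\eta_0$ that does not depend on the length. It equals $\Sigma_1$ for odd $L$ and $2\Sigma_1$ for even $L$, and for $L\ge3$ the prefactor is a stretched exponential (Theorems 1 and 2). The difference from [11] comes from saddle points with an overlap equal to $\pm1$. They are attributed there to shorter periods, but they also contain cycles of exact length $L$ that differ from a short cycle on a few neurons. Once such cycles are excluded, the extrapolated leading order of [11] is correct for all $L$ (Theorem 3). Near $\eta=1$ we bound all lengths at once, including those that grow with $N$ (Theorem 4).

Section 2 sets up a variational formula. Section 3 derives the results, with the longer proofs placed in the appendices. Section 4 discusses what remains open.

## 2. Methods

### 2.1 Basic formalism

The overlaps of a trajectory are $Q(t,s)=N^{-1}\sigma(t)\cdot\sigma(s)$. We write $d_H$ for Hamming distance and put
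$$\phi=\Phi',\qquad \nu=\sqrt{2/\pi},\qquad \psi(q)=\tfrac2\pi\arcsin q .$$
Standard Gaussians $\xi,\xi'$ with correlation $q$ satisfy $\mathbb E[\operatorname{sgn}\xi\operatorname{sgn}\xi']=\psi(q)$ and $\mathbb E[\xi'\operatorname{sgn}\xi]=\nu q$. The positive constants $c,C$ may change from line to line.

The law of $J$ is invariant under $J_{ij}\to\tau_i\tau_jJ_{ij}$ with $\tau_i=\pm1$, and under a change of sign of any principal block.

Let $H$ denote Shannon entropy, and let $D(w)$ be the relative entropy of a random vector $w$ with respect to the standard Gaussian law $\gamma$. Besides Sanov's theorem, the chain rule, and the inequalities of Pinsker and Fano, we use these standard facts.

- $\mathbb Ef(w)\le D(w)+\log\int e^fd\gamma$. In particular $|\mathbb Ew|^2\le2D(w)$, and $\mathbb E(x\cdot w)^2\le(4D(w)+2)|x|^2$.
- The relative entropy of two densities $p,q$ is at least $\int(\sqrt p-\sqrt q)^2$.
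- Marginals of log-concave functions are log-concave (Prékopa).
- An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$.

### 2.2 Average of the number of closed trajectories

We describe a cycle by the law of the fields seen by a uniformly chosen neuron, in the spirit of [14].

A *profile* of length $L$ is the law $\mu$ of a square-integrable vector $(h_t)_{t\in\mathbb Z_L}$ with nonzero coordinates and the following property. If $\sigma_{t+1}=\operatorname{sgn}h_t$, then $\sigma_t\mapsto h_t$ extends to a linear map $\mathcal J$ on the span of the $\sigma_t$ in $L^2(\mu)$. The overlaps of the profile are $Q(t,s)=\mathbb E\sigma_t\sigma_s$.

Let $e$ be a column vector listing an orthonormal basis of this span, and set
$$y=\mathcal Je,\qquad K=\mathbb E[ey^T].$$
Then $\sigma=Ue$ and $h=Uy$ for a matrix $U$ with $UU^T=Q$. Define
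$$\Sigma[\mu]=-D(y)+\mathcal V(K),\qquad \mathcal V(K)=\frac{\eta\,\|K+K^T\|_{\rm HS}^2}{8(1+\eta)}-\frac{\eta\,\|K-K^T\|_{\rm HS}^2}{8(1-\eta)}.\tag{3}$$
This does not depend on the basis, and it allows $Q$ to be singular.

**Proposition 1.** *Fix $L$ and $0<\eta<1$. For a set $\mathcal Q$ of correlation matrices, let $Z_L(\mathcal Q)$ count the trajectories with $\sigma(L)=\sigma(0)$ and overlap matrix in $\mathcal Q$. Then*
$$\limsup_{N\to\infty}\frac1N\log\mathbb EZ_L(\mathcal Q)\le\sup\{\Sigma[\mu]:Q\in\overline{\mathcal Q}\}.$$
*The lower limit is at least $\Sigma[\mu]$ for every profile whose $Q$ is invertible and interior to $\mathcal Q$.*

The proof is in Appendix A.

## 3. Results

### 3.1 Fixed points and 2-cycles with thresholds

The complexities for $L=1,2$ are not new, but we need to know how they respond to site-dependent thresholds. Let $P_1(\kappa)$ be the probability that a given $\sigma$ satisfies $\sigma_i(J\sigma)_i>\kappa_i$ for all $i$.

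**Lemma 1.** *For $N\ge4$ there is $\lambda\in[c,C]$ such that, for all $\kappa\in\mathbb R^N$,*
$$cN^{-1/2}e^{N\Sigma_1-C\sum_i(|\kappa_i|+\kappa_i^2)}\le2^NP_1(\kappa)\le Ce^{N\Sigma_1-\lambda\sum_i\kappa_i}.$$
*The constants do not depend on $\eta\in(0,1)$.*

*Proof.* Put $v=1-(1+\eta)/N$. Comparing covariances gives, in law,
$$\sigma_i(J\sigma)_i=\sqrt v\,(\xi_i+a),\tag{4}$$
with independent standard Gaussians $\xi_i$ and an independent centred Gaussian $a$ of variance $\eta/(Nv)$. Hence $P_1=\mathbb E\prod_i\Phi(a-\kappa_i/\sqrt v)$.

The maximiser $a_*$ in (2) satisfies $a_*/\eta=\phi(a_*)/\Phi(a_*)$, so $0<a_*<1$. Bound $\log\Phi$ by its tangent at $a_*$ and integrate over $a$. This gives the upper bound with $\lambda=a_*/(\eta\sqrt v)$.

For the lower bound, restrict to $a\ge a_*$, an event of probability at least $cN^{-1/2}e^{-Na_*^2/2\eta}$, and use $(\log\Phi)''\ge-1$. ∎

For a pair $\sigma,\sigma'$ with overlap $q$, let $P_2(\kappa,\kappa')$ be the probability that
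$$\sigma_i'(J\sigma)_i>\kappa_i,\qquad\sigma_i(J\sigma')_i>\kappa_i'\qquad\text{for all }i.\tag{5}$$
Let $\mathcal N_q$ be the number of ordered pairs with overlap $q$.

**Lemma 2.** *Let $\epsilon>0$, $|q|\le1-\epsilon$ and $N\ge N_0(\epsilon)$. For each pair there are $\lambda_i\in[c,C]$ such that, for all $\kappa,\kappa'$,*
$$\mathcal N_qP_2(\kappa,\kappa')\le C\sqrt N\,e^{2N\Sigma_1-\sum_i\lambda_i(\kappa_i+\kappa_i')}.$$
*The constants depend only on $\epsilon$.*

The proof is in Appendix B. It uses log-concavity, as do the second moment computations for locally optimal partitions in [15, 16].

We also use the relation between 2-cycles and pairs of fixed points, which goes back to [7]. Take $\sigma\equiv1$ and let $I_\pm=\{i:\sigma_i'=\pm1\}$. For $i\in I_\pm$ put
$$X_i=\pm\sum_{j\in I_\pm}J_{ij},\qquad Y_i=\sum_{j\in I_\mp}J_{ij}.\tag{6}$$
The left sides in (5) are $X_i+Y_i$ and $X_i-Y_i$, in some order. When $\kappa'=\kappa$, the condition is $X_i-|Y_i|>\kappa_i$. Changing the sign of $J$ on $I_-\times I_-$ therefore shows that
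$$P_2(\kappa,\kappa)=\mathbb P\big(\sigma_i(J\sigma)_i>\kappa_i\text{ and }\sigma_i'(J\sigma')_i>\kappa_i\text{ for all }i\big).\tag{7}$$

### 3.2 Cost of staying close to a short cycle

Changing $m$ neurons normally changes about $\sqrt{mN}$ neurons at the next step. The next lemma shows that preventing this costs more than the entropy of choosing the $m$ neurons.

**Lemma 3.** *Let $k\in\{1,2\}$ and $m_t=d_H(\sigma(t),\sigma(t+k))$.*

*(a) For each $\epsilon>0$ there are $\delta,c>0$, independent of $\eta$, such that for large $N$ and $1\le m\le\delta N$ the following holds. The mean number of initial states with $m_0=m$ and $m_1\le2m$, and also $|Q(0,1)|\le1-\epsilon$ if $k=2$, is at most $e^{kN\Sigma_1-c\sqrt{mN}}$.*

*(b) If $\epsilon$ is small enough in terms of a positive lower bound on $\eta$, then for large $N$ the mean number of initial states with $|Q(0,1)|>1-\epsilon$ is at most $e^{3N\Sigma_1/2}$.*

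*Proof.* (a) Take $k=2$ and fix candidates $\sigma(0),\dots,\sigma(3)$ with the required distances. Let $A$ be the set of sites where $\sigma(0)\ne\sigma(2)$ or $\sigma(1)\ne\sigma(3)$, and let $I$ be its complement. Since $|A|\le3m$, there are at most $e^{Cm\log(eN/m)}$ choices of $A$ and of the spins in $A$.

For $i\in I$ put $f_i(t)=\sum_{j\in A}J_{ij}\sigma_j(t)$. If the candidates form a trajectory, the restrictions of $\sigma(0),\sigma(1)$ satisfy (5) in the subnetwork $I$, with
$$\kappa_i=\max_{t\in\{0,2\}}\big(-\sigma_i(1)f_i(t)\big),\qquad\kappa_i'=-\sigma_i(0)f_i(1).$$
These thresholds are independent for different $i$, and independent of the couplings inside $I$. Moreover
$$\mathbb E(\kappa_i+\kappa_i')=\tfrac12\mathbb E|f_i(0)-f_i(2)|=\sqrt{2m/(\pi N)},$$
and $\kappa_i+\kappa_i'$ is a $C\sqrt{m/N}$-Lipschitz function of standard Gaussians.

For small $\delta$, the restricted overlap has modulus at most $1-\epsilon/2$. Apply Lemma 2 to the subnetwork, absorbing the scale factor $\sqrt{N/|I|}$ into the $\lambda_i$. Averaging over the thresholds and summing over candidates gives the bound
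$$N^C\exp\big(2N\Sigma_1-c\sqrt{mN}+Cm\log(eN/m)\big).$$
For small $\delta$, the last term is at most half of $c\sqrt{mN}$. This proves the claim.

For $k=1$, let $A$ be the set of sites that change in the first two steps. Repeat the argument with Lemma 1 and $\kappa_i=\max_{t\in\{0,1\}}(-\sigma_i(0)f_i(t))$.

(b) Replacing $J$ by $-J$ reduces the claim to $Q(0,1)>1-\epsilon$. Let $A$ be the set where $\sigma(0)\ne\sigma(1)$, and use Lemma 1 with $\kappa_i=-\sigma_i(0)f_i(0)$. The mean is at most $N^Ce^{N\Sigma_1+CN\epsilon\log(e/\epsilon)}$. ∎

Lemmas 1, 2 and 3(b), together with (7) and Jensen's inequality, recover for each $\eta\in(0,1)$
$$n_1=e^{N\Sigma_1+O(\log N)},\qquad n_2=e^{2N\Sigma_1+O(\log N)}.\tag{8}$$

### 3.3 Lower bound for arbitrary $L$ and $\eta$

Put $k_L=1$ for odd $L$ and $k_L=2$ for even $L$.

**Theorem 1.** *For $0<\eta<1$, $L\ge3$ and all large $N$, we have $n_L\ge e^{-C_L\sqrt N}n_{k_L}$.*

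The proof isolates a ring of $L$ neurons. This is a fully connected analogue of the autonomous motifs found in diluted networks in [13].

*Proof.* Let $A=\{1,\dots,L\}$, let $I$ be its complement, and put $\kappa_i=\sum_{j\in A}|J_{ij}|$ for $i\in I$. Call $\tau\in\{\pm1\}^I$ *quiet* if $|\sum_{j\in I}J_{ij}\tau_j|\le N^{-1/2}$ for all $i\in A$.

Let $N_1$ count the quiet fixed points of the subnetwork $I$ with thresholds $\kappa$. Let $N_2$ count the ordered pairs of quiet states satisfying (5) in $I$ with $\kappa'=\kappa$.

A given $\tau$ is quiet with probability at least $(cN^{-1/2})^L$. Also $\sum_i\kappa_i^2\le2L^2$ except with exponentially small probability, and in that case $\sum_i\kappa_i\le L\sqrt{2N}$. Condition on the couplings between $A$ and $I$, and apply Lemma 1 and (7). This gives
$$\mathbb EN_1\ge e^{N\Sigma_1-C_L\sqrt N},\qquad\mathbb EN_2=\mathbb EN_1^2\ge(\mathbb EN_1)^2.$$

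The couplings inside $A$ are independent of $N_1$ and $N_2$. Consider the event that $\sqrt NJ_{i+1,i}>L$ for all $i$ modulo $L$, while $\sqrt N|J_{ij}|<1$ for all other $i,j\in A$. Since $\eta<1$, it has a positive probability that does not depend on $N$.

On this event, the spins in $A$ are shifted cyclically whenever the state of $I$ is quiet. The thresholds ensure that $A$ does not disturb the counted orbits of $I$. Start $A$ with exactly one positive spin. Each object counted by $N_{k_L}$ then gives a different state of exact period $L$. The result follows from (8). ∎

### 3.4 Complexity for arbitrary $L$ close to $\eta=0$

The main step is to show that, uniformly in $L$, only profiles near a short cycle have complexity of order $\eta$.

**Proposition 2.** *There is a positive function $\varepsilon=\varepsilon(\eta)$, independent of $L$ and tending to zero as $\eta\to0$, such that every profile with $\Sigma[\mu]>\eta\varepsilon$ satisfies one of the following.*

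*(i) $Q(t,t+1)\ge1-\varepsilon$ for all $t$, or $Q(t,t+1)\le-1+\varepsilon$ for all $t$.*

*(ii) $L$ is even, and $|Q(t,t+1)|\le\varepsilon$ and $Q(t,t+2)\ge1-\varepsilon$ for all $t$.*

The proof is in Appendix C. A direct expansion of (3) does not suffice, because its errors grow with $L$.

**Theorem 2.** *There are absolute constants $\eta_0,c>0$ such that, for $0<\eta\le\eta_0$, every $L\ge3$ and $N\ge N_0(L,\eta)$,*
$$\boxed{\;e^{-C_L\sqrt N}\le\frac{n_L}{n_{k_L}}\le e^{-c\sqrt N}.\;}\tag{9}$$
*In particular $\frac1N\log n_L\to k_L\Sigma_1(\eta)$, and $n_L/n_2\to0$ for every $L\ne2$.*

*Proof.* Only the upper bound remains. Take $\delta$ from Lemma 3(a) with $\epsilon=1/2$. By (2), we can choose $\eta_0$ so that $\varepsilon<\min(\delta,1/4)$ and $\eta\varepsilon<\Sigma_1$ for $\eta\le\eta_0$.

Consider first the cycles that satisfy neither (i) nor (ii) with $2\varepsilon$ in place of $\varepsilon$. By Propositions 1 and 2, their complexity is at most $\eta\varepsilon<\Sigma_1$.

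Next suppose that a cycle satisfies the first alternative of (i), or (ii), with $2\varepsilon$. Take $k=1$ or $k=2$ respectively. Since $L\ge3$, we have $1\le m_t\le\delta N$ for all $t$. At a time when $m_t$ is maximal, the state is of the kind counted in Lemma 3(a). The mean number of these cycles is thus at most $Ne^{kN\Sigma_1-c\sqrt N}$, and $k\le k_L$.

The second alternative of (i) reduces to the first on replacing $J$ by $-J$ and $\sigma(t)$ by $(-1)^t\sigma(t)$. Now use (8). ∎

### 3.5 Complexity of separated cycles

Fix $\theta\in(0,1)$. Call a cycle *separated* if any two of its states have overlap of modulus at most $\theta$. Let $n_L^\theta$ be the mean number of separated cycles of length $L$. Propositions 1 and 2 show that their complexity is at most $o(\eta)$, uniformly over $L\ge3$. For fixed $L$ we can identify its leading order.

**Theorem 3.** *Fix $L\ge1$ and $\theta\in(0,1)$, and put $\ell=L/k_L$. For $\eta>0$ small enough in terms of $L$ and $\theta$, the limit $\Sigma_L^{\rm sep}=\lim\frac1N\log n_L^\theta$ exists and is analytic in $\eta$. As $\eta\to0$,*
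$$\boxed{\;\Sigma_L^{\rm sep}=\frac{k_L}2\,\mathrm{Cat}_\ell\Big(\frac{2\eta}\pi\Big)^{\ell}+O(\eta^{\ell+1}),\qquad\mathrm{Cat}_\ell=\frac1{\ell+1}\binom{2\ell}\ell.\;}\tag{10}$$

The proof is in Appendix D. For $L=3,4,6,8$ we obtain $20\eta^3/\pi^3$, $8\eta^2/\pi^2$, $40\eta^3/\pi^3$ and $224\eta^4/\pi^4$, the values computed in [11]. Equation (10) proves the formula extrapolated there for all even $L$. It also proves the relation $\Sigma_{2L}^{\rm sep}\sim2\Sigma_L^{\rm sep}$ for all odd $L$.

### 3.6 Average cycle length close to $\eta=1$

Let $\bar L=\sum_LLn_L/\sum_Ln_L$, the ratio of averages used for the analytic estimates in [11].

**Theorem 4.** *There is $\eta_1<1$ such that, for $\eta_1\le\eta<1$ and large $N$,*
$$\boxed{\;e^{-C\sqrt N}\le\frac1{n_2}\sum_{L=3}^{2^N}Ln_L\le e^{-c\sqrt N}.\;}\tag{11}$$
*In this range $\bar L-2=e^{-\Theta(\sqrt N)}$, and (9) holds for every even $L\ge4$. For each odd $L\ge3$, (9) holds when $\eta<1$ is close enough to 1 in terms of $L$.*

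*Proof.* The lower bounds follow from Theorem 1. For the upper bound we perturb the Lyapunov argument of [3]. Assume $\eta\ge1/2$. Choose $\epsilon$ from Lemma 3(b), and then $\delta$ from Lemma 3(a).

By (4), the fields of a given state at $r$ given sites all have modulus at most $b$ with probability at most $(2b)^r$. Choose $b>0$ with $4(2b)^{\delta/2}\le1/2$. By a union bound, except with probability $2^{-N}$, every state has fewer than $\delta N/2$ fields of modulus at most $b$.

The standard Gaussian norm bound shows that $J^a=(J-J^T)/2$ satisfies $\|J^a\|\le C\sqrt{1-\eta}$, except with probability $2^{-N}$. The two exceptional events contribute at most 2 to the mean number of periodic states. We work outside them.

On a cycle of length $L\ge3$, put $m_t=d_H(\sigma(t),\sigma(t+2))\ge1$ and
$$\Gamma_t=\tfrac12\big(\sigma(t+2)-\sigma(t)\big)\cdot J\sigma(t+1).$$
This is the sum of the moduli of $m_t$ fields of $\sigma(t+1)$. Hence $\Gamma_t\ge0$, and $\Gamma_t\ge b\delta N/2$ if $m_t>\delta N$. The symmetric part of $J$ cancels when we sum around the cycle, so
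$$\sum_t\Gamma_t\le\|J^a\|\sum_t\sqrt{m_tN}.\tag{12}$$

Call $t$ *large* if $m_t>\delta N$, and *slow* if $m_t\le\delta N$ and $m_{t+1}\le2m_t$. Suppose there are $r$ large times and $s$ slow times. At every other time, $m_t$ more than doubles.

Cut the cycle into $r+s$ blocks, each ending at a large or slow time. Each block has length at most $1+\log_2N$, and contributes at most $4N$ to $\sum_t\sqrt{m_tN}$. So (12) gives
$$b\delta r/2\le4\|J^a\|(r+s).$$
For $\eta$ close to 1 we have $\|J^a\|\le b\delta/16$. Then $r\le s$, and $L\le2s(1+\log_2N)$.

By Lemma 3, the mean number of states occurring at slow times is at most $Ne^{2N\Sigma_1-c\sqrt N}+e^{3N\Sigma_1/2}$. This proves (11). The claim about $\bar L$ follows because $n_1/n_2$ is exponentially small.

For fixed odd $L$, choose $b$ with $\delta/L$ in place of $\delta$. If $\eta$ is close enough to 1, then (12) forces $m_t\le\delta N/L$ for all $t$. Since $L+1$ is even, it follows that $d_H(\sigma(t),\sigma(t+1))\le\delta N$ for all $t$. Apply Lemma 3(a) with $k=1$ at a time when this distance is maximal. ∎

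## 4. Discussion and conclusions

For Gaussian couplings we have shown the following.

- For every $\eta\in(0,1)$, the complexity is at least $\Sigma_1$ for odd lengths and at least $2\Sigma_1$ for even lengths.
- For small $\eta$ these values are exact for all lengths. Cycles of length two outnumber those of any other fixed even length only by a factor $e^{\Theta(\sqrt N)}$.
- For $\eta$ close to 1, cycles of length two dominate all other lengths together. The average length $\bar L$ tends to 2 at a stretched exponential rate.
- For fixed $L$ and small $\eta$, the perturbative saddle point of [11] counts separated cycles, and its leading order is (10).

We have not proved the upper bound in (9) for intermediate $\eta$, and we have not computed $\eta_0$ or $\eta_1$. All results concern means, which may differ from typical values. At small $\eta$ they concern fixed $L$, so they do not locate the transition to exponentially long cycles discussed in [10, 11].

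## Appendix A. Proof of Proposition 1

Let $J'=J+\Delta$, where $\Delta$ is diagonal with independent centred Gaussian entries of variance $(1+\eta)/N$. The law of $J'$ is invariant under orthogonal conjugation.

Let $E$ be an $N\times r$ matrix with $E^TE=NI$, and put $Y=J'E$ and $K_N=E^TY/N$. Then $K_N$ has the law of an $r\times r$ corner of $J'$. The component of $Y$ orthogonal to the columns of $E$ is an independent standard Gaussian. Hence, with respect to independent standard Gaussian entries, $Y$ has density
$$c_{r,\eta}\,e^{N\mathcal V(K_N)}.\tag{A.1}$$

A candidate closed trajectory is a matrix $X\in\{\pm1\}^{N\times L}$. Its probability depends only on the empirical law $p_N$ of its rows. There are polynomially many such laws, and each corresponds to $e^{NH(p_N)+o(N)}$ candidates.

**Upper bound.** It suffices to treat a sequence $p_N\to p$. Change $o(N)$ rows to obtain a matrix $X'$ whose rows $x_i'$ all lie in the support of $p$. Write $\sigma=Ue$, with $e$ an orthonormal basis of the span of the coordinates in $L^2(p)$. Then $X'=EU_N^T$, where $E^TE=NI$, $U_N\to U$, and row $i$ of $E$ is $e(x_i')+o(1)$ uniformly in $i$.

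Fix any $R>0$. Gaussian tail bounds for $\|J\|$ and $\sum_i\Delta_{ii}^2$ show that, outside an event of probability $e^{-RN}$,
$$\|JX-YU^T\|_{\rm HS}^2=o(N),\qquad\|Y\|_{\rm HS}^2\le C_{R,L}N.$$
Suppose that $X$ is also a trajectory. For any $\epsilon>0$ and large $N$, the empirical law of the rows of $(X',Y)$ then has first marginal within $\epsilon$ of $p$, and satisfies
$$\mathbb E|y|^2\le C_{R,L},\qquad\sum_t\mathbb E\big(\sigma_{t+1}(Uy)_t\big)_-\le\epsilon.$$
These conditions define a weakly compact set, on which $K=\mathbb E[ey^T]$ is continuous.

Apply (A.1) and Sanov's theorem to each class of identical rows. Then let $\epsilon\to0$ and $R\to\infty$. The exponential rate of the probability is at most
$$\sup\big[\mathcal V(K)-D(\operatorname{law}(\sigma,y)\,\|\,p\otimes\gamma)\big],$$
over laws with first marginal $p$ and $\sigma_{t+1}(Uy)_t\ge0$ almost surely. When the relative entropy is finite, $h=Uy$ has nonzero coordinates and is a profile. Since $\sigma$ is then a function of $y$, the relative entropy equals $D(y)+H(p)$. Adding $H(p)$ proves the bound.

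**Lower bound.** We may assume $D(y)<\infty$. Conditioning $\mu$ on $\epsilon\le|h_t|\le1/\epsilon$ for all $t$ changes $Q$ and $\Sigma[\mu]$ arbitrarily little, so assume these bounds too. Take $p_N$ converging to the law $p$ of $\sigma$, with the same support, and write $X=EU_N^T$ as above.

Change the measure so that the rows of $YU_N^T$ are independent, with laws $\mu(\,\cdot\mid\sigma=x_i)$. By (A.1) and the law of large numbers, under the original measure the event that every entry of $J'X$ has the required sign and modulus in $[\epsilon,1/\epsilon]$ has probability at least
$$e^{N(\mathcal V(K)-D(y)-H(p)-o(1))}.$$

Finally, $\mathbb E[J'\mid Y]=N^{-1}[YE^T+\eta E(Y-EK_N)^T]$. On this event, each $\Delta_{ii}$ therefore has conditional mean $O(1/N)$ and conditional variance at most $2/N$. With conditional probability tending to one, removing $\Delta$ changes no sign. ∎

## Appendix B. Proof of Lemma 2

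### B.1 Reduction to one site

Use (6), and put $p_\pm=|I_\pm|/N$ and $\tilde p_\pm=p_\pm-(1+\eta)/N$. The families $X$ and $Y$ are independent. For $i\ne j$, the covariance of $Y_i$ and $Y_j$ is $\eta/N$ if they belong to different classes, and zero otherwise.

Let $g$ be an independent standard Gaussian, and put $Y_i'=Y_i\pm\sqrt{\eta/N}\,g$ on $I_\pm$. Then, in law,
$$X_i=\sqrt{\tilde p_\pm}\,\xi_i+\sqrt{\eta/N}\,g_\pm,\qquad Y_i'=\sqrt{p_\mp}\,\zeta_i+\sqrt{\eta/N}\,g_\pm',$$
with independent standard Gaussians on the right. By restricting to $|g|\le N^{-1/2}$, we may replace $Y$ by $Y'$. This costs a factor $C\sqrt N$ and lowers each threshold by $1/N$.

Given $g_\pm,g_\pm'$, the sites are independent. Site $i\in I_\pm$ contributes
$$W_\pm(u,u')=\mathbb P\big(\sqrt{\tilde p_\pm}\,\xi+\sqrt{p_\mp}\,\zeta>-u,\ \ \sqrt{\tilde p_\pm}\,\xi-\sqrt{p_\mp}\,\zeta>-u'\big),$$
where $u+u'=2\sqrt{\eta/N}\,g_\pm-\kappa_i-\kappa_i'+2/N$.

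Let $a_\pm$ maximise $p_\pm\log W_\pm(a,a)-a^2/2\eta$. Since $W_\pm$ is symmetric and log-concave, its tangent plane gives
$$\log W_\pm(u,u')\le\log W_\pm(a_\pm,a_\pm)+\lambda_\pm(u+u'-2a_\pm),\qquad a_\pm=2\eta p_\pm\lambda_\pm.$$
The slope $\lambda_\pm$ is positive and at most the slope at the origin. So $a_\pm\in[0,C]$, and $\lambda_\pm\in[c,C]$ by compactness.

Integrate over $g_\pm$, and replace $\tilde p_\pm$ by $p_\pm$ at the cost of a bounded factor. We obtain the bound in Lemma 2 with $2\Sigma_1$ replaced by
$$\Psi=\sum_\pm p_\pm\max_x\Big[\log\frac{2G(x,\alpha_\pm)}{p_\pm}-\frac{x^2}{2\eta}\Big].$$
Here $\sin^2\alpha_\pm=p_\pm$ and $G(x,\alpha)=\mathbb P(|\zeta|<(\xi+x)\tan\alpha)$. It remains to prove $\Psi\le2\Sigma_1$.

### B.2 The one-site inequality

Write $\alpha_\pm=\pi/4\pm\tau/2$, with $0\le\tau<\pi/2$ by symmetry. Then $p_+=(1+\sin\tau)/2$. Polar coordinates give
$$G(x,\alpha)=\frac{e^{-x^2/2}}\pi\int_0^\alpha M(x\cos\vartheta)\,d\vartheta,\qquad M(s)=\int_0^\infty re^{sr-r^2/2}dr=1+\frac{s\Phi(s)}{\phi(s)}.$$
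Put $u=M'/M$. Since $M$ is log-convex and $e^{-s^2/2}M(s)$ is log-concave, $0\le u'\le1$. Also $\Phi(1)/\phi(1)<4$, so
$$u(1)=2-\big(1+\Phi(1)/\phi(1)\big)^{-1}<1.8.$$
The maximisers $x_\pm$ in $\Psi$ are positive and satisfy $2x_\pm\le(1+1/\eta)x_\pm\le u(x_\pm)$. Hence $x_\pm\le0.9$.

Put $x=p_+x_++p_-x_-$, $G_\pm=G(x,\alpha_\pm)$ and $\Lambda(\alpha)=\partial_x\log G(x,\alpha)$. Bound each $\log G(x_\pm,\alpha_\pm)$ by its tangent at $x$, and optimise over $x_+-x_-$. This gives
$$\Psi\le\log2(G_++G_-)-\frac{x^2}{2\eta}-\mathcal D+\frac{p_+p_-}2\big(\Lambda(\alpha_+)-\Lambda(\alpha_-)\big)^2,\tag{B.1}$$
where $\mathcal D$ is the relative entropy of $(p_+,p_-)$ with respect to $(G_+,G_-)/(G_++G_-)$.

The function $G(x,\cdot)$ is concave and vanishes at 0. Thus $G_++G_-\le2G(x,\pi/4)=2\Phi(x/\sqrt2)^2$, and the first two terms in (B.1) add up to at most $2\Sigma_1$. Concavity also gives $G_+/(G_++G_-)\le\frac12+\tau/\pi\le p_+$. By Pinsker's inequality,
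$$\mathcal D\ge\tfrac12(\sin\tau-2\tau/\pi)^2\ge\tfrac12(b\tau\cos\tau)^2,\qquad b=1-2/\pi.\tag{B.2}$$
To check the last step, let $F=\sin\tau-2\tau/\pi-b\tau\cos\tau$. Then $F(0)=F'(0)=F(\pi/2)=0$. Its second derivative $\sin\tau\,(b\tau\cot\tau+2b-1)$ changes sign once, from positive to negative. So $F\ge0$.

For the last term of (B.1), let $\chi(r)=r\,u(xr)$. On $[0,1]$ we have $0\le\chi'\le1.8+0.9=2.7$. Let $w(\vartheta)$ be $M(x\cos\vartheta)$ divided by its mean over $[0,\alpha]$. Then $w\ge w_0:=w(\alpha)$ and $w_0\le1$. Differentiating, and using $\cos\vartheta-\cos\alpha\le(\alpha^2-\vartheta^2)/2$, we find
$$|\Lambda'(\alpha)|=\frac{w_0}{\alpha^2}\int_0^\alpha w(\vartheta)\big[\chi(\cos\vartheta)-\chi(\cos\alpha)\big]d\vartheta\le2.7\,\alpha w_0\Big(\frac{w_0}3+\frac{1-w_0}2\Big)\le0.9\,\alpha.$$
Since $p_+p_-=\frac14\cos^2\tau$, the last term of (B.1) is at most $\frac12(0.9\pi/8)^2(\tau\cos\tau)^2$. As $0.9\pi/8<0.36<b$, it is at most $\mathcal D$ by (B.2). ∎

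## Appendix C. Proof of Proposition 2

Assume that $\Sigma[\mu]\ge0$ and that $\eta$ is small. All constants are absolute, and $o(1)$ refers to $\eta\to0$ uniformly in $L$ and $\mu$. For random variables, $\|\cdot\|$ is the norm in $L^2(\mu)$. Since $\Sigma[\mu]$ is invariant under time shifts, whatever we prove with origin 0 holds with any origin.

### C.1 Subtracting the memory term

We subtract from the fields the retarded self-interaction of dynamical mean-field theory [12, 17]. We work in a Gram–Schmidt basis, as in the conditioning method of [18].

Apply Gram–Schmidt to $\sigma_0,\dots,\sigma_{L-1}$, and index the basis $e$ by the times at which the span grows. Then $e_0=\sigma_0$, $y_0=h_0$, and $e_t$ is a function of $\sigma_0$ and $y_{<t}$. Let $T$ be the strictly lower triangular part of $K$, and put
$$z=y-\eta Te.$$

For each value of $\sigma_0$, the map $y\mapsto z$ shifts every coordinate by a function of the earlier ones. It is therefore a bijection preserving Lebesgue measure. Such maps preserve $H(\sigma_0|y)-D(y)+\frac12\mathbb E|y|^2$, which is the joint entropy of $(\sigma_0,y)$ up to a constant. Also $H(\sigma_0|y)=0$, because $\sigma_0=\operatorname{sgn}h_{L-1}$. Expanding $\mathbb E|z|^2$ in (3) gives
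$$\Sigma[\mu]=H(\sigma_0|z)-D(z)+\frac\eta{2(1+\eta)}\sum_tK_{tt}^2-\frac{\eta^2}{2(1-\eta^2)}\sum_{s<t}(K_{st}-\eta K_{ts})^2.$$

Let $D_t$ be the mean relative entropy, with respect to $\gamma$, of the law of $z_t$ given $(\sigma_0,z_{<t})$. The chain rule and Bessel's inequality give
$$\sum_{t<n}D_t=H(\sigma_0)-H(\sigma_0|z_{<n})+D(z_{<n}),\qquad2D_t\ge\sum_{s\le t}(\mathbb Ee_sz_t)^2\ge K_{tt}^2.\tag{C.1}$$
Consequently
$$0\le\Sigma[\mu]\le H(\sigma_0)-\sum_t\Big(D_t-\frac\eta2K_{tt}^2\Big),\tag{C.2}$$
and each summand is at least $(1-\eta)D_t$.

It follows that $D(z)\le\sum_tD_t\le C$. So $\|x\cdot z\|\le C|x|$, and $\mathbb E[ez^T]$ has bounded operator norm. Its strictly lower triangular part is $T$, and the rest has bounded Hilbert–Schmidt norm by (C.1). Therefore
$$\|T\|_{\rm op}\le C,\qquad\|\mathcal J\|_{\rm op}\le C,\qquad\sum_tK_{tt}^2\le C.\tag{C.3}$$

Now let $w=z+\sigma_0d+\sigma_1d'$, where $d,d'$ are deterministic and $d_0=d_0'=0$. Since $\sigma_1=\operatorname{sgn}z_0$, the same invariance of joint entropy turns (C.2) into
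$$\Sigma[\mu]+D(w)\le H(\sigma_0|w)+\tfrac12\mathbb E(|w|^2-|z|^2)+\frac\eta2\sum_tK_{tt}^2.\tag{C.4}$$
The summands in (C.2) are nonnegative, so (C.4) also holds with all vectors and sums restricted to $t<n$.

### C.2 Linear dependence appears in a single step

Define
$$\beta_j(t)=\operatorname{dist}\big(\sigma_t,\operatorname{span}(\sigma_{t+1},\dots,\sigma_{t+j})\big).$$
This decreases from $\beta_0=1$ to $\beta_L=0$. Let $k$ be the least $j$ with $\min_t\beta_j(t)<1/2$. We claim that
$$\beta_{k-1}(t)=1-o(1),\qquad\beta_k(t)\le C\eta\qquad\text{for all }t.\tag{C.5}$$

Take any $j\ge k$ with $\beta_{j-1}(0)\ge\sqrt\eta$. Every $f\in\operatorname{span}(\sigma_0,\dots,\sigma_{j-1})$ has a well-defined coefficient of $\sigma_0$, and this linear functional has norm $1/\beta_{j-1}(0)$. Let $v_s$ be its value on $e_s$ for $s<j$, and put $v_s=0$ otherwise. Then $|v|=1/\beta_{j-1}(0)$.

If $k\ge2$, every unit vector in $\operatorname{span}(\sigma_0,\dots,\sigma_{k-1})$ has the form
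$$b_0\sigma_0+b_1\sigma_1+f'',\qquad f''\in\operatorname{span}(\sigma_2,\dots,\sigma_{k-1}),\quad|b_0|\le2,\quad|b_1|\le6,\tag{C.6}$$
because $\beta_{k-1}(0)$ and $\beta_{k-1}(1)$ are at least $1/2$. Let $v_s'$ be the coefficient $b_1$ of $e_s$ for $s<k$, and zero otherwise. If $k=1$, put $v'=0$. In both cases $|v'|\le6$.

Set
$$w=z+\eta T(\sigma_0v+\sigma_1v'),\qquad\xi=Uw.$$
This removes $\sigma_0$ and $\sigma_1$ from the memory term in the first steps. Precisely, $\xi_0=h_0$, and $h_t-\xi_t$ lies in $\operatorname{span}(\sigma_1,\dots,\sigma_{t-1})$ for $t<j$. For $t\le\min(k,L-1)$ it lies in $\operatorname{span}(\sigma_2,\dots,\sigma_{t-1})$. By induction on time:

- $\sigma_1,\dots,\sigma_j$ are functions of $w$;
- for $i\le\min(k,L-1)$, the spins $\sigma_2,\dots,\sigma_{i+1}$ are functions of $\xi_1,\dots,\xi_i$.

The sign of the best linear predictor of $\sigma_0$ from $\sigma_1,\dots,\sigma_j$ is wrong with probability at most $\beta_j(0)^2$. Fano's inequality gives $H(\sigma_0|w)\le C\beta_j(0)^{3/2}$. By (C.3) and (C.4),
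$$D(w)\le C\beta_j(0)^{3/2}+C\eta/\beta_{j-1}(0).\tag{C.7}$$

If $w$ were standard Gaussian, $\xi$ would have covariance $Q$. The conditional variance of $\xi_0$ given $\xi_1,\dots,\xi_i$ would then be $\beta_i(0)^2$. Two conditionally independent copies of $\xi_0$ have correlation $1-\beta_i(0)^2$. So the least root mean square error in predicting $\operatorname{sgn}\xi_0$ would be $\rho(\beta_i(0))$, where
$$\rho(\beta)=\sqrt{1-\psi(1-\beta^2)}.$$
This function is increasing, with $\rho(\beta)>\beta$ on $(0,1)$. It also satisfies $\rho(\beta)\ge0.9\sqrt\beta$, since $\arccos(1-\beta^2)\ge\sqrt2\,\beta$.

Clip to $[-1,1]$ the best linear predictor of $\sigma_1=\operatorname{sgn}\xi_0$ from $\sigma_2,\dots,\sigma_{i+1}$. The result is a function of $\xi_1,\dots,\xi_i$. Its error is bounded by 2 and has norm at most $\beta_i(1)$. Comparing the square roots of the two densities of $w$ gives
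$$\rho(\beta_i(0))\le\beta_i(1)+2\sqrt{D(w)}.$$
Use (C.7) either with $j=k$, or with the first $j$ for which $\beta_j(0)<\sqrt\eta$. For all $t$ and all $i\le k$ (the case $i=L$ is trivial), we obtain
$$\beta_i(t+1)\ge\rho(\beta_i(t))-C\min\{\eta^{1/4},\ \beta_k(t)^{3/4}+\eta^{1/2}\}.\tag{C.8}$$

Take $i=k-1$. The number $\beta=\min_t\beta_{k-1}(t)\ge1/2$ satisfies $\beta\ge\rho(\beta)-o(1)$. Hence $\beta=1-o(1)$.

Take $i=k$, and suppose $\beta_k(t)\ge C_1\eta$ for some $t$, where $C_1$ is a large constant. The error in (C.8) is then at most $0.1\sqrt{\beta_k(t)}$. To see this, use the second entry of the minimum when $\beta_k(t)$ is below a small constant, and the first otherwise. Thus $\beta_k(t+1)\ge0.8\sqrt{\beta_k(t)}$. Iteration and periodicity give $\beta_k\ge0.64$ at all times, contrary to the definition of $k$. This proves (C.5).

### C.3 Overlaps

From now on take $j=k$. Then $D(w)\le C\eta$, and $\|h_t-\xi_t\|\le C\eta$ for all $t$. Pinsker's inequality and the bound on second moments give, for all $t,s$,
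$$Q(t+1,s+1)=\psi(Q(t,s))+o(1),\qquad\mathbb E[\sigma_{t+1}h_s]=\nu Q(t,s)+o(1).\tag{C.9}$$

Fix $x\in(0,1)$ and a lag $l$. For small $\eta$, the sequence $t\mapsto Q(t,t+l)$ cannot leave either of the intervals $[-1,x]$ and $[-x,1]$. Being periodic, it stays above $x$, stays below $-x$, or stays in $[-x,x]$. In the last case, its largest modulus $q$ satisfies $q\le\psi(q)+o(1)$, so $q=o(1)$. Hence there are $q_l\in\{-1,0,1\}$ with
$$Q(t,t+l)=q_l+o(1)\quad\text{for all }t,l.$$

If $k=1$, then $q_1=\pm1$ by (C.5), which is alternative (i).

If $k\ge2$, then $q_1=0$ by (C.5). If also $q_2=1$, then $\|\sigma_{t+2}-\sigma_t\|=o(1)$, so $q_{l+2}=q_l$ for all $l$. Since $q_L=1$, the length $L$ is even, and we have alternative (ii).

### C.4 The remaining case

It remains to show that $\Sigma[\mu]=o(\eta)$ when $k\ge2$ and $q_2\le0$.

Put $d=\eta Tv$ and $\tilde w=z+\sigma_0d$, both restricted to $t<k$. As before, $\sigma_1,\dots,\sigma_t$ are functions of $\tilde w_{<t}$ for $t\le k$. So $H(\sigma_0|\tilde w)\le C\eta^{3/2}$. The restricted form of (C.4) gives $D(\tilde w)\le C\eta$ and
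$$\Sigma[\mu]\le\sum_{t<k}d_t\,\mathbb E[\sigma_0z_t]+\frac\eta2\sum_{t<k}K_{tt}^2+o(\eta).\tag{C.10}$$
By (C.9), $\mathbb E[\sigma_0h_0]=o(1)$. Since $v_0=1$ and $|v|=1+o(1)$, we also have $\sum_{t\ge1}v_t^2=o(1)$.

For the second sum in (C.10), write
$$K_{tt}=v_t\,\mathbb E[\sigma_0\tilde w_t]+\mathbb E[(e_t-v_t\sigma_0)\tilde w_t].$$
The squares of the first terms sum to $o(1)$. The variable $e_t-v_t\sigma_0$ is a function of $\tilde w_{<t}$ with norm at most 3. By the chain rule, the squares of the second terms sum to at most $18D(\tilde w)$. So $\sum_{t<k}K_{tt}^2=o(1)$.

For the first sum, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\sigma_0,\dots,\sigma_{k-1})$. We have $T_{t0}=\mathbb E[e_th_0]$ for $t\ge1$. Hence, by (C.3),
$$\Big\|\sum_{t<k}d_tz_t-\eta\,\mathcal J\Pi h_0\Big\|=o(\eta).$$

We claim that $\|\Pi h_0-\nu\sigma_1\|=o(1)$. Test $h_0-\nu\sigma_1$ against a vector of the form (C.6). Its inner products with $\sigma_0$ and $\sigma_1$ are $o(1)$ by (C.9), and $\mathbb E[\sigma_1f'']=o(1)$ by (C.5). Since $f''$ is a function of $\xi_1,\dots,\xi_{k-1}$, it suffices to show that
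$$\|\mathbb E[h_0\mid\xi_1,\dots,\xi_{k-1}]\|=o(1).$$
Write row 0 of $U$ as $x+x'$, with $x$ in the span of rows $1,\dots,k-1$ and $x'$ orthogonal to that span. Then $h_0=x\cdot w+x'\cdot w$. We have $|x|^2=1-\beta_{k-1}(0)^2$, so $\|x\cdot w\|=o(1)$. By the chain rule in a rotated basis, the conditional expectation of $x'\cdot w$ has squared norm at most $2D(w)$. The claim follows.

Since $\mathcal J\sigma_1=h_1$, equations (C.9) and (C.10) now give
$$0\le\Sigma[\mu]\le\eta\nu\,\mathbb E[\sigma_0h_1]+o(\eta)=\frac{2\eta}\pi q_2+o(\eta)\le o(\eta).\qquad∎$$

## Appendix D. Proof of Theorem 3

Constants may now depend on $L$ and $\theta$.

### D.1 The saddle point is the global maximiser

Consider profiles with $|Q(t,s)|\le\theta$ for $t\ne s$. Since $\|K\|_{\rm HS}^2\le\mathbb E|y|^2\le4D(y)+2L$, we have
$$\Sigma[\mu]\le-(1-2\eta)D(y)+L\eta.$$
The standard Gaussian profile has complexity $O(\eta)$, so any profile that does at least as well has $D(y)=O(\eta)$. Pinsker's inequality gives $Q(t+1,s+1)=\psi(Q(t,s))+O(\sqrt\eta)$. On $[-\theta,\theta]$ we have $|\psi(q)|\le|q|\psi(\theta)/\theta$, with $\psi(\theta)<\theta$. Hence $Q=I+O(\sqrt\eta)$.

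By weak compactness and lower semicontinuity of relative entropy, a maximiser exists. Its $Q$ is invertible and interior, so Proposition 1 shows that $\Sigma_L^{\rm sep}$ exists and equals the maximum. As $\eta\to0$, maximisers converge to $\gamma$ in total variation and in second moments.

Take $e=Q^{-1/2}\sigma$, and let $\phi_Q$ be the centred Gaussian density with covariance $Q$. For any matrix $S$, put $G=Q^{-1/2}SQ^{1/2}$. Completing the square in (3) gives
$$\Sigma[\mu]=-\int\log\frac{\mu(h)}{\phi_Q(h-\eta S\sigma)}\,d\mu-\frac\eta2\operatorname{Tr}S^2+\mathcal V(K-G-\eta G^T).$$
At a maximiser, choose $S$ so that $K=G+\eta G^T$. With this $S$ fixed, the last term has zero first variation.

The maximising density is positive almost everywhere, since moving mass $\epsilon$ to its zero set would gain entropy of order $\epsilon\log(1/\epsilon)$. The first variation therefore gives
$$\mu(h)=\mathcal Z^{-1}e^{\sum_{t<s}R(t,s)\sigma_t\sigma_s}\phi_Q(h-\eta S\sigma),\qquad R=\mathbb E\,\partial_Q\log\phi_Q(h-\eta S\sigma).$$

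Put $B_{us}=\eta S(u-1,s)$. With $\xi$ Gaussian of covariance $Q$, the normalisation is
$$\mathcal Z(Q,R,B)=\sum_\sigma e^{\sum_{t<s}R(t,s)\sigma_t\sigma_s}\,\mathbb P\Big(\sigma_u=\operatorname{sgn}\big(\xi_{u-1}+\sum_sB_{us}\sigma_s\big)\ \text{for all }u\Big).$$
The definitions of $Q,R,S$ become the saddle point equations of [11]:
$$Q=\partial_R\log\mathcal Z,\qquad R=\partial_Q\log\mathcal Z,\qquad S(t,s)=\frac{\partial\log\mathcal Z}{\partial B_{s+1,t}},\tag{D.1}$$
where the first two refer to off-diagonal entries.

At $\eta=0$ they are solved by $Q=I$, $R=0$ and $S(t,s)=\nu1_{t=s+1}$. Let $P$ be the permutation of pairs induced by the time shift. The first two equations linearise to
$$\delta Q=\tfrac2\pi P\,\delta Q+\delta R,\qquad\delta R=\tfrac2\pi P^T\delta R,$$
and the third gives $\delta S$ explicitly. The Jacobian is therefore invertible. By the implicit function theorem, the maximiser for small $\eta$ is given by the unique nearby solution, which is analytic at $\eta=0$.

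Its value is $-\sum_{t<s}R(t,s)Q(t,s)-\frac\eta2\operatorname{Tr}S^2+\log\mathcal Z$. This vanishes at $\eta=0$, and (D.1) gives
$$\frac{d}{d\eta}\Sigma_L^{\rm sep}=\frac12\operatorname{Tr}S^2.\tag{D.2}$$

### D.2 The leading order

Regard $B_{us}$ as the weight of an arrow $s\to u$ on $\mathbb Z_L$. If the nonzero arrows contain no directed cycle, the equations for $\sigma$ in $\mathcal Z$ have exactly one solution for almost every $\xi$. Then $\mathcal Z(Q,0,B)=1$. Hence every monomial in the expansion of $\log\mathcal Z(Q,0,B)$ in $B$ contains a directed cycle, loops included.

If $Q=I$ and the nonzero arrows form one simple cycle with weights $B_1,\dots,B_n$, a $2\times2$ transfer matrix gives $\mathcal Z=1+\prod_i(2\Phi(B_i)-1)$. So the monomial $B_1\cdots B_n$ has coefficient $\nu^n$.

Define the *height* $\omega$ of $s\to u$ as the unique $j\in\{1,\dots,\ell\}$ with $2j\equiv u-s\pmod L$, or as $\ell+1$ if there is none. A directed cycle has total height at least $\ell$. A directed path from $s+1$ to $u-1$, possibly empty, has total height at least $\omega-1$.

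We claim that
$$B_{us}=O(\eta^\omega),\qquad R=O(\eta^\ell).$$
Suppose that $B_{us}=O(\eta^{\min(\omega,n)})$ for all arrows, which is true for $n=1$. By (D.1),
$$R=\partial_Q\log\mathcal Z(Q,0,B)+\big(\tfrac2\pi P^T+O(\eta)\big)R,$$
so $R=O(\eta^{\min(\ell,n)})$. Also
$$B_{us}=\eta\,\frac{\partial\log\mathcal Z(Q,0,B)}{\partial B_{s+1,u-1}}+O(\eta|R|).\tag{D.3}$$
Each monomial of this derivative contains a directed cycle or a path from $s+1$ to $u-1$. Thus $B_{us}=O(\eta^{\min(\omega,n+1)})$, and the claim follows by induction.

For $\omega=j\le\ell$, the terms of order $\eta^j$ in (D.3) are exactly the paths of total height $j-1$. These paths are simple, and they correspond to the compositions of $j-1$. A path with $n$ arrows has coefficient $\nu^{n+1}+O(\eta)$. Therefore $B_{us}=b_j\eta^j+O(\eta^{j+1})$, where the $b_j$ are the coefficients of the power series solving
$$b(x)=\frac{\nu x}{1-\nu b(x)}.$$
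This is the Catalan equation, and $b_j=\nu^{2j-1}\mathrm{Cat}_{j-1}$.

Finally, $\eta^2S(t,s)S(s,t)=B_{t+1,s}B_{s+1,t}$. The heights of these two arrows either add up to $\ell+1$ or are both equal to $\ell+1$. Hence
$$\frac12\operatorname{Tr}S^2=\frac L2\,\eta^{\ell-1}\sum_{j=1}^\ell b_jb_{\ell+1-j}+O(\eta^\ell)=\frac L2\,\nu^{2\ell}\,\mathrm{Cat}_\ell\,\eta^{\ell-1}+O(\eta^\ell).$$
Integrating (D.2) gives (10). ∎

## References

[1] W. S. McCulloch and W. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* 5, 115 (1943).

[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 2554 (1982).

[3] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30, 187 (1980).

[4] F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. *J. Phys. F* 10, 2769 (1980).

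[5] L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira. Local optima of the Sherrington–Kirkpatrick Hamiltonian. arXiv:1712.07775.

[6] B. McKenna and Q. Wu. A simple approach to the complexity of mean field Ising spin glasses. arXiv:2611.08374.

[7] H. Gutfreund, J. D. Reger and A. P. Young. The nature of attractors in an asymmetric spin glass with deterministic dynamics. *J. Phys. A* 21, 2775 (1988).

[8] M. Schreckenberg. Attractors in the fully asymmetric SK-model. *Z. Phys. B* 86, 453 (1992).

[9] U. Bastolla and G. Parisi. Attractors in fully asymmetric neural networks. *J. Phys. A* 30, 5613 (1997).

[10] U. Bastolla and G. Parisi. Relaxation, closing probabilities and transition from oscillatory to chaotic attractors in asymmetric neural networks. *J. Phys. A* 31, 4583 (1998).

[11] S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco and F. Zamponi. On the number of limit cycles in asymmetric neural networks. arXiv:1810.09325.

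[12] E. Gardner, B. Derrida and P. Mottishaw. Zero temperature parallel dynamics for infinite range spin glasses and neural networks. *J. Phys. France* 48, 741 (1987).

[13] S. Hwang, E. Lanza, G. Parisi, J. Rocchi, G. Ruocco and F. Zamponi. On the number of limit cycles in diluted neural networks. arXiv:2001.00262.

[14] G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102, 455 (1995).

[15] D. Gamarnik and Q. Li. On the Max-Cut of sparse random graphs. arXiv:1411.1698.

[16] D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. arXiv:2305.03543.

[17] H. Eissfeller and M. Opper. Mean-field Monte Carlo approach to the Sherrington–Kirkpatrick model with asymmetric couplings. *Phys. Rev. E* 50, 709 (1994).

[18] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325, 333 (2014).
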